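# No GAN's land on the sphere: the exact price of disconnected manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lipschitz generator that covers several separated modes must send part of its latent space between them. Tanielian et al. (2020) bounded the resulting precision for a Gaussian latent variable. We determine the best possible precision for $M$ modes when the latent variable is uniform on a sphere of $\mathbb R^d$, for every $d\ge 2M-1$ and every Lipschitz constant. The sharp Gaussian bound, in all latent dimensions, is a limiting case. The proof rests on a new isoperimetric inequality for any number of subsets of the sphere, with arbitrary masses and prescribed positive distances. Its extremal sets are the Gauss images of the faces of an intersection of balls.

## 1. Introduction

A GAN produces samples by applying a continuous map to a latent variable with connected support. When the data lie on $M$ modes at mutual distance at least $D$, some latent vectors are mapped to no mode. Tanielian et al. (2020) call this region the *no GAN's land*. For a Gaussian latent variable and an $L$-Lipschitz generator covering the modes evenly, their Theorem 3 bounds the precision by

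$$\frac{1+x^2}{x^2}\,e^{-\varepsilon^2/2}e^{-\varepsilon x},\qquad \varepsilon=\frac D{2L},\quad x=\Phi^{-1}(1-1/M). \tag{1}$$

They assume that the $\varepsilon$-enlargements of the preimages partition the latent space. Their proof treats one cell at a time, and they expect the bound to be loose.

Many generators normalize their Gaussian input (Karras et al., 2019), so that the latent space is really a sphere. The spherical problem also contains the Gaussian one, since Gaussian measures are limits of marginals of spheres. We therefore ask: *how large can $M$ separated subsets of a sphere be?*

Our contributions are as follows.

- For $d\ge2M-1$, we characterize the possible masses of $M$ subsets of $S^{d-1}$ whose distances dominate those of a given spherical simplex.
- We deduce the exact optimal precision for spherical latent variables, with no partition hypothesis.
- We obtain the sharp bounds for the ball and for the Gaussian as consequences.

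## 2. Related work

**Limits of push-forward models.** Salmona et al. (2022) bound from below the Lipschitz constant needed to fit a multimodal target. The closest work is that of Issenhuth et al. (2023), who use the Gaussian multi-bubble theorem to show that simplicial partitions are nearly optimal when $L$ is large. Zhongyao Wang (2026) identifies the leading term of the transport error as $L\to\infty$. Our results are exact at each $L$.

**Multi-bubble theorems.** Milman and Neeman (2022) found the Gaussian partitions of least perimeter. They later proved a structure theorem and several cases of the conjecture on the sphere (2025). Recent preprints complete the spherical theorem (Zihao Wang, 2026; Xu, 2026). These results concern walls of zero width. For two sets, the perimeter inequality integrates to Lévy's inequality at positive distance. For more sets this step is unavailable, because the enlargements of separated sets meet before they fill the space.

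**Tools.** Two ideas of our proof come from Milman and Neeman (2025). One is to symmetrize an optimizer by the Borsuk–Ulam theorem, following White and Hutchings. The other is to average a second variation over "skew" deformations that are odd under the symmetry. Our deformations are positive-width analogues of theirs, taken from the classical group of Lie sphere geometry. We also use the needle decomposition of Klartag (2017). No regularity theory is needed: we smooth the problem and add a small term that selects an explicit optimizer.

## 3. Our approach

### 3.1 Notations

**Assumption 1.** The latent variable $Z$ is uniform on a centered sphere of $\mathbb R^d$.

**Assumption 2.** The generator $G$ is $L$-Lipschitz for the Euclidean norms.

**Assumption 3.** The support of the target is a union of $M\ge2$ closed sets $S_1,\dots,S_M$ at mutual distance at least $D>0$.

Write $a_i(G)=\mathbb P(G(Z)\in S_i)$ and $\varepsilon=D/(2L)$. The precision is $\bar\alpha=\sum_ia_i(G)$. As in Issenhuth et al. (2023), $G$ is *balanced* if the $a_i(G)$ are equal. For a generator that drops modes, $M$ should be read as the number of modes covered. Optimality is understood among all $L$-Lipschitz maps.

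### 3.2 The optimal precision

Let $Z_{(1)}\ge Z_{(2)}$ be the two largest of the first $M$ coordinates of $Z$.

**Theorem 1 (Sharp "no free lunch" theorem).** *Under Assumptions 1–3, if $d\ge2M-1$, then*

$$M\min_ia_i(G)\le\alpha^\star:=\mathbb P\big(Z_{(1)}-Z_{(2)}\ge\sqrt2\,\varepsilon\big).$$

*In particular, every balanced generator has $\bar\alpha\le\alpha^\star$. If the modes are points at mutual distance $D$, some balanced generator attains $\alpha^\star$.*

**Corollary 1.** *Theorem 1 also holds for $Z$ uniform on a centered ball of dimension $d\ge\max(M,2M-3)$. If $Z$ is standard Gaussian in any dimension $d$, then*

$$M\min_ia_i(G)\le e^{-\varepsilon^2}\,\mathbb E\,e^{-\sqrt2\varepsilon X_M}\le e^{-\sqrt2\varepsilon\,\mathbb EX_M}, \tag{2}$$

*where $X_M$ is the maximum of $M$ independent standard normal variables. The first bound is attained when $d\ge M-1$.*

Since $\mathbb EX_M\sim\sqrt{2\log M}$, the exponent in (2) is asymptotically $\sqrt2$ times that in (1).

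### 3.3 Unequal masses and distances

Let $\sigma$ be the uniform probability on the unit sphere $S\subset\mathbb R^d$, and let $\operatorname{dist}$ be the geodesic distance. Fix linearly independent $p_1,\dots,p_M\in S$ and put $\delta_{ij}=\operatorname{dist}(p_i,p_j)$. For $r\in(0,\infty)^M$, define

$$B_i(r)=\{x\in S:\ \langle x-p_i,\ r_ip_i-r_jp_j\rangle\ge0\ \text{ for all }j\}.$$

This is the set of outer normals to the $i$-th face of the intersection of the balls with centers $-r_jp_j$ and radii $r_j$.

**Theorem 2 (Separated sets on the sphere).** *Let $d\ge2M-1$.*

1. *For every $r$, $\operatorname{dist}(B_i(r),B_j(r))\ge\delta_{ij}$.*
2. *If sets $A_1,\dots,A_M\subset S$ of positive measure satisfy $\operatorname{dist}(A_i,A_j)\ge\delta_{ij}$, there is $r$ such that $\sigma(A_i)\le\sigma(B_i(r))$ for all $i$.*
3. *For such sets and every $r'$, there is $i$ with $\sigma(A_i)\le\sigma(B_i(r'))$.*

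For $M=2$ this is Lévy's inequality.

**Corollary 2.** *Let $Z\sim\sigma$ and $d\ge2M-1$. Suppose the modes are affinely independent points $y_i$ with circumradius less than $L$. Choose $p_i\in S$ with $|p_i-p_j|=|y_i-y_j|/L$. For $a\in(0,1]^M$, some $L$-Lipschitz generator has $a_i(G)\ge a_i$ for all $i$ if and only if some $r$ has $\sigma(B_i(r))\ge a_i$ for all $i$.*

Theorem 2 is proved in Appendix B, and Appendix A derives the other statements from it. The idea is to reward an optimal configuration slightly for its correlation with a copy of $B(r)$, and then to tilt it out of a hyperplane of symmetry. On average, the tilt loses no mass to second order. It strictly increases the correlation unless the configuration already equals $B(r)$.

## 4. Conclusion

For spherical latent variables, the smallest no GAN's land is now explicit at every Lipschitz constant, and the Gaussian case follows. The condition $d\ge2M-1$ comes from the symmetrization in Lemma 1. We do not settle the spherical problem in lower dimensions, and we do not prove uniqueness of the optimizers.

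## A. Proof of Theorem 1 and of the corollaries

**Theorem 1.** Rescale so that the sphere is $S$. The preimages $A_i$ of the modes are at Euclidean distance at least $2\varepsilon$. We may assume that they all have positive measure.

If $2\varepsilon^2\ge M/(M-1)$, every choice of $x_i\in A_i$ satisfies $|\sum x_i|^2\le0$. Then $A_1$ is a single point, a contradiction. So $2\varepsilon^2<M/(M-1)$, and there are linearly independent $p_i\in S$ with $p_i-p_j=\sqrt2\varepsilon(e_i-e_j)$. For these points,

$$B_i(1,\dots,1)=\{x\in S:x_i-x_j\ge\sqrt2\varepsilon\ \text{ for all }j\le M,\ j\ne i\},$$

which has measure $\alpha^\star/M$. Part 3 of Theorem 2 gives the bound.

For point modes at mutual distance $D$, the map sending this $i$-th set to the $i$-th mode is $L$-Lipschitz. Kirszbraun's theorem extends it to $\mathbb R^d$. ∎

**Corollary 2.** The condition on the circumradius ensures that the $p_i$ exist and are linearly independent. Apply part 2 of Theorem 2 to the preimages. For the converse, use part 1 and Kirszbraun's theorem. ∎

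**Corollary 1.** The first $d$ coordinates of a uniform point on a sphere of $\mathbb R^{d+2}$ are uniform on a ball. On the sphere of radius $\sqrt k$ in $\mathbb R^k$, any fixed number of coordinates converge in total variation to a standard Gaussian as $k\to\infty$. In both cases, compose $G$ with the coordinate projection and apply Theorem 1. The extremal sets above depend on only $M-1$ linear coordinates, so the same construction gives equality.

In the Gaussian case, put $s=\sqrt2\varepsilon$. For independent standard normal $\xi_1,\dots,\xi_M$, a shift of the first coordinate gives

$$M\,\mathbb P\big(\xi_1\ge s+\max_{j>1}\xi_j\big)=\mathbb E\,e^{-sX_M-s^2/2}.$$

The last inequality in (2) is Gaussian concentration for the 1-Lipschitz function $X_M$. ∎

## B. Proof of Theorem 2

Put $n=d-1\ge2$. Gradients are taken on $S$, and integrals over $S$ are against $\sigma$.

### B.1 Reduction to an extremal problem

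Let $w$ be the direction of $r_ip_i-r_jp_j$. The set $B_i(r)$ lies in the cap centered at $w$ with $p_i$ on its boundary. The set $B_j(r)$ lies in the cap centered at $-w$ with $p_j$ on its boundary. The points $w,p_i,p_j,-w$ lie in this order on a half circle, which proves part 1.

The inequalities defining $B_i(r)$ can be written as

$$1-\langle x,p_i\rangle\le\frac{r_j}{r_i}\big(\cos\delta_{ij}-\langle x,p_j\rangle\big). \tag{3}$$

The left side is nonnegative. Hence $B_i(r)\subset B_i(r')$ when $i$ maximizes $r_i/r_i'$, and part 2 implies part 3.

For part 2, call $g=(g_{ij})_{i\ne j}$ *admissible* if the functions $g_{ij}=-g_{ji}$ are 1-Lipschitz for $\operatorname{dist}$. Put

$$A_i(g)=\{x:g_{ij}(x)\ge\delta_{ij}/2\text{ for all }j\ne i\}.$$

The choice $g_{ij}=\operatorname{dist}(\cdot,A_j)-\delta_{ij}/2$ for $i<j$ gives $A_i\subset A_i(g)$. For $\tau>0$, let

$$\Theta(a)=-\tau\log\sum_i\exp\Big(-\frac{a_i-\sigma(A_i)}\tau\Big).$$

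This function is smooth and has positive partial derivatives. It satisfies $\Theta(a+s\mathbf 1)=\Theta(a)+s$.

Truncating $g$ at $\pm\pi$ does not change the sets $A_i(g)$. By Arzelà–Ascoli and upper semicontinuity, $\Theta\big((\sigma(A_i(g)))_i\big)$ therefore has a maximizer $g^*$. Its masses $a_i^*$ satisfy $a_i^*\ge\sigma(A_i)-\tau\log M$, so they are positive for small $\tau$.

**Proposition 1.** *Let $\lambda_i=\partial_i\Theta(a^*)$ and $r_i=\lambda_i^{1/(n-1)}$. Then $a_i^*=\sigma(B_i(r))$ for all $i$.*

This implies part 2. Indeed, as $\tau\to0$ the masses stay bounded below, so by (3) the ratios $r_i/r_j$ stay bounded. Take a limit point of these ratios and use the upper semicontinuity of $r\mapsto\sigma(B_i(r))$.

The rest of the appendix proves Proposition 1, with $\tau$ and $r$ fixed.

### B.2 A smoothed problem with a symmetric solution

Put $u_i=r_ip_i$, $E=\operatorname{span}\{p_i\}$ and $U=\operatorname{span}\{u_i-u_j\}$, so that $\dim U=M-1$. A bar over a vector denotes its orthogonal projection onto $U$.

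Let $h>0$ be small and $\eta=\sqrt h$. All limits are taken as $h\to0$, and constants do not depend on $h$.

Let $\psi(v)=10v^3-15v^4+6v^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is $C^2$, has $\psi'>0$ on $(0,1)$, and satisfies $\psi(1-\psi)\le C\psi'$. Define

$$\psi_{ij}(s)=\psi\Big(1+\frac{s-\delta_{ij}/2}h\Big),\qquad\Psi_i=\prod_{j\ne i}\psi_{ij}(g_{ij}),\qquad a_i=\int\Psi_i .$$

We write $\partial_j\Psi_i$ and $\partial_{jk}\Psi_i$ for the derivatives of this product in the variables $g_{ij}$ and $g_{ik}$.

For a linear isometry $T:U\to\mathbb R^d$, put

$$\ell_i(x)=r_i^n\langle T\bar u_i,x\rangle,\qquad X=\sum_i\int\Psi_i\ell_i .$$

Let $P$ be the orthogonal projection of $\mathbb R^M$ onto $\mathbf 1^\perp$, and let $\tilde\Theta(a)=\Theta(a)-|P(a-a^*)|^2$. By compactness, the functional

$$\mathcal J(g,T)=\tilde\Theta(a)+\eta X$$

has a maximizer with $|g_{ij}|\le\pi$.

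**Lemma 1.** *The maximizer can be chosen so that $g$ is invariant under reflection in $N^\perp$, for some unit vector $N\perp TU$. Moreover $a\to a^*$. If $g\to g^\infty$ uniformly along a subsequence, then $\Psi_i\to\mathbf 1_{A_i(g^\infty)}$ in $L^1$.*

*Proof.* The unit sphere of $(TU)^\perp$ has dimension $d-M\ge M-1$. By the Borsuk–Ulam theorem, the odd continuous map

$$N\mapsto P\Big(\int\Psi_i\operatorname{sign}\langle N,x\rangle\Big)_i$$

has a zero on this sphere. Compose $g$ with the two foldings of $S$ across $N^\perp$. Both results are admissible. Their masses have the form $a\pm s\mathbf 1$. Their values of $X$ average to the original value, because $\ell_i$ is invariant under the reflection. Hence both are maximizers.

Suppose $g\to g^\infty$ and $a\to a^\infty$. Then $\limsup\Psi_i\le\mathbf 1_{A_i(g^\infty)}$ pointwise. Comparison with $g^*$ gives

$$\Theta(a^*)\le\tilde\Theta(a^\infty)\le\Theta(a^\infty)\le\Theta\big((\sigma(A_i(g^\infty)))_i\big)\le\Theta(a^*).$$

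Equality holds throughout, so $a_i^\infty=a_i^*=\sigma(A_i(g^\infty))$. The $L^1$ convergence follows. ∎

Fix such a maximizer and put

$$t(x)=\langle N,x\rangle,\quad b_{ij}=\langle\nabla t,\nabla g_{ij}\rangle,\quad\Lambda_i=\partial_i\tilde\Theta(a)+\eta\ell_i,\quad q_{ij}=\Lambda_i\,\partial_j\Psi_i .$$

Then $\Lambda_i\to\lambda_i>0$ uniformly. For small $h$, the functions $q_{ij}$ are nonnegative and Lipschitz, and $q_{ij}$ and $q_{ji}$ have disjoint supports.

### B.3 Needles and corners

The 1-Lipschitz functions form a convex set. By first-order optimality, $g_{ij}$ maximizes $\int(q_{ij}-q_{ji})v$ over 1-Lipschitz $v$. In particular $\int q_{ij}=\int q_{ji}$. We use the following case of Theorems 1.2 and 1.5 of Klartag (2017).

**Needle decomposition.** *Let $q\in L^1(\sigma)$ have mean zero, and let $f$ maximize $\int qf$ among 1-Lipschitz functions. There is a family of disjoint open minimizing geodesic arcs $I$, each parametrized at unit speed by $s=f$, such that $q=0$ almost everywhere off their union. On this union, $\sigma=\int J_I(s)\,ds\,\nu(dI)$ for some measure $\nu$. For almost every $I$, one has $\int_IqJ_I\,ds=0$ and $J_I=\varphi^{n-1}$, where $\varphi$ is smooth and positive with $\varphi''+\varphi\le0$.*

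Apply this to $q=q_{ij}-q_{ji}$ and $f=g_{ij}$. On a needle, $\nabla g_{ij}$ is the unit tangent. Keep only the needles with

$$m_I:=\int_Iq_{ij}J_I\,ds=\int_Iq_{ji}J_I\,ds>0 .$$

They cover $\{q_{ij}+q_{ji}>0\}$ up to a null set, and each contains the range $|s|\le\delta_{ij}/2-h$.

Put $\hat J_I=\sup J_I$. Concavity of $\varphi$ gives $\hat J_I\le C\int_IJ_I\,ds$. Since $\int\psi'_{ij}\,ds=1$ and $\psi'_{ik}\le C/h$, we obtain

$$\int\hat J_I\,d\nu\le C,\qquad m_I\le C\hat J_I,\qquad\int\partial_{jk}\Psi_i\le C/h\quad(j\ne k). \tag{4}$$

On each needle, take the product of the measures $q_{ij}J_I\,ds$ and $q_{ji}J_I\,ds$, divided by $m_I$. Integrating against $\nu$ gives a measure $\pi_{ij}$ of bounded mass on pairs $(x,y)$, with marginals $q_{ij}\sigma$ and $q_{ji}\sigma$. We take $\pi_{ji}$ to be its transpose. For $\pi_{ij}$-almost every pair,

$$\delta_{ij}-2h\le\operatorname{dist}(x,y)=g_{ij}(x)-g_{ij}(y)\le\delta_{ij},\qquad\nabla g_{ij}(x)=\frac{x\cos\delta_{ij}-y}{\sin\delta_{ij}}+O(h). \tag{5}$$

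**Lemma 2.** *Let $i,j,k$ be distinct. Let $\rho\in(-1,1)$ be the cosine of the angle at $p_i$ of the spherical triangle $p_ip_jp_k$, and put $c=\langle\nabla g_{ij},\nabla g_{ik}\rangle$. Then $c\le\rho+Ch$ almost everywhere on $\{\partial_{jk}\Psi_i>0\}$. The part $\Omega$ of this set where $c\ge(\rho-1)/2$ has measure $O(h^2)$.*

*Proof.* On this set, $q_{ij}$ and $q_{ik}$ are positive. So almost every point $x$ of it has partners $y$ and $z$ as in (5), with $q_{ji}(y)>0$ and $q_{ki}(z)>0$. Both $g_{jk}(y)$ and $g_{kj}(z)$ then exceed $\delta_{jk}/2-h$. Thus $\operatorname{dist}(y,z)\ge\delta_{jk}-2h$, and the spherical law of cosines gives the first claim.

Cut $S$ into finitely many pieces of small fixed diameter $\vartheta$. Classify the points of $\Omega$ by the pieces containing $x$, $y$ and $z$. For $x,x'$ in one class,

$$g_{ij}(x')-g_{ij}(x)\le\operatorname{dist}(x',y)-\operatorname{dist}(x,y)\le\langle\nabla g_{ij}(x),x'-x\rangle+C|x'-x|^2 .$$

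Exchange $x$ and $x'$, and fix a point $x_0$ of the class. This gives

$$g_{ij}(x')-g_{ij}(x)=\langle\nabla g_{ij}(x_0),x'-x\rangle+O(\vartheta|x'-x|),$$

and likewise for $g_{ik}$. The angle between the two gradients at $x_0$ stays away from $0$ and $\pi$. Complete $(g_{ij},g_{ik})$ by the $n-2$ linear coordinates orthogonal to these gradients and to $x_0$. For small $\vartheta$, the resulting map into $\mathbb R^n$ has a uniformly Lipschitz inverse on the class. Its image lies in a bounded box with two sides of length $h$. ∎

### B.4 Tilting the configuration

Let $\gamma_{ij}$ be the unit-speed great circle with $\gamma_{ij}(-\delta_{ij}/2)=p_j$ and $\gamma_{ij}(\delta_{ij}/2)=p_i$. Define the $E$-valued function

$$V_{ij}=t\,\gamma_{ij}'(g_{ij})-b_{ij}\,\gamma_{ij}(g_{ij}),$$

and the three quantities

$$\begin{aligned}
\mathcal D&=\sum_{i\ne j}\int\Big(t^2\langle\nabla q_{ij},\nabla g_{ij}\rangle+(n+1)\,t\,b_{ij}q_{ij}\Big),\\
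\mathcal C&=\sum_{i,j,k\text{ distinct}}\int\Lambda_i\,\partial_{jk}\Psi_i\Big(\langle V_{ij},V_{ik}\rangle-t^2\langle\nabla g_{ij},\nabla g_{ik}\rangle-b_{ij}b_{ik}\Big),\\
Y&=\sum_{i\ne j}r_i^n\int t\,\partial_j\Psi_i\,\langle\bar u_i,V_{ij}\rangle .
\end{aligned}$$

**Lemma 3.** $\mathcal D+\mathcal C+2\eta(Y-X)\le0$.

*Proof.* **An admissible deformation.** Fix $W\in E$. For a pair $(i,j)$, put $\omega(s)=\langle W,\gamma_{ij}(s)\rangle$, so that $\omega''=-\omega$. Move the graph of $g_{ij}$ for a time $\theta$ along the vector field

$$\omega(s)\nabla t+\omega'(s)\,t\,\partial_s\qquad\text{on }S\times\mathbb R .$$

For small $\theta$, the induced map of $S$ is a Lipschitz-small perturbation of the identity. The image is therefore the graph of a Lipschitz function $g^\theta_{ij}$.

For two moving points $(x,s)$ and $(y,s')$, put $R=\langle x,y\rangle-\cos(s-s')$. The addition formula for $\omega$ gives

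$$\frac{dR}{d\theta}=-\big(\omega(s)t(x)+\omega(s')t(y)\big)R .$$

So the flow preserves the condition $R\le0$. For nearby points, this condition means $|s-s'|\le\operatorname{dist}(x,y)$. Hence $g_{ij}^\theta$ is 1-Lipschitz. Since $\gamma_{ji}(s)=\gamma_{ij}(-s)$, the family $g^\theta$ is admissible.

**Expansion.** We drop the indices $ij$ in this step. The quotients $(g^\theta-g)/\theta$ are bounded and converge almost everywhere to $\langle W,V\rangle$. The function $g^\theta(x)$ is Lipschitz in $(\theta,x)$ and satisfies, almost everywhere,

$$\partial_\theta g^\theta=t\,\omega'(g^\theta)+\langle\nabla t,\nabla(\omega'(g^\theta))\rangle .$$

Let $q$ be a fixed Lipschitz function. Integration by parts, with $\Delta t=-nt$, gives

$$\frac d{d\theta}\int qg^\theta=\int\omega'(g^\theta)\big((n+1)tq-\langle\nabla q,\nabla t\rangle\big).$$

The right side is differentiable at $\theta=0$. Let $W$ run over an orthonormal basis of $E$. Since $\langle\gamma(g),V\rangle=-b$, we get

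$$\sum_W\frac{d^2}{d\theta^2}\Big|_{\theta=0}\int qg^\theta=\int b\,\big((n+1)tq-\langle\nabla q,\nabla t\rangle\big). \tag{6}$$

By Taylor's formula for $\Psi_i$, the masses now have second-order expansions in $\theta$. Their first-order terms vanish, because $V$ is odd under the reflection and $\partial_j\Psi_i$ is even.

**Rotating $T$.** At the same time, replace $T$ by $e^{\theta K}T$, where $Kv=\langle T\bar W,v\rangle N-\langle N,v\rangle T\bar W$. Then $\ell_i$ becomes

$$\ell_i+r_i^n\langle W,\bar u_i\rangle\Big(\theta t-\frac{\theta^2}2\langle T\bar W,x\rangle\Big)+O(\theta^3).$$

The coefficient of $\theta^2/2$ in $\mathcal J$ is nonpositive. Summing it over $W$ and using (6), we find

$$\begin{aligned}0\ge{}&\sum_i\sum_{j,k\ne i}\int\Lambda_i\,\partial_{jk}\Psi_i\langle V_{ij},V_{ik}\rangle\\&+\sum_{i\ne j}\int b_{ij}\big((n+1)tq_{ij}-\langle\nabla q_{ij},\nabla t\rangle\big)+\eta(2Y-X).\end{aligned} \tag{7}$$

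**Simplification.** We have $|V_{ij}|^2=t^2+b_{ij}^2$, and $|\nabla g_{ij}|=1$ almost everywhere on $\{\partial_{jj}\Psi_i\ne0\}$. We also have

$$\Lambda_i\sum_k\partial_{jk}\Psi_i\nabla g_{ik}=\nabla q_{ij}-\eta\,\partial_j\Psi_i\nabla\ell_i,\qquad\langle\nabla\ell_i,\nabla t\rangle=-t\ell_i .$$

The two sums in (7) therefore add up to

$$\mathcal C+\mathcal D-\eta\sum_i\int t\,\langle\nabla\Psi_i,\ t\nabla\ell_i-\ell_i\nabla t\rangle .$$

The field $t\nabla\ell_i-\ell_i\nabla t$ has zero divergence, and its inner product with $\nabla t$ is $-\ell_i$. Integration by parts gives

$$\sum_i\int t\,\langle\nabla\Psi_i,\ t\nabla\ell_i-\ell_i\nabla t\rangle=X, \tag{8}$$

which completes the proof. ∎

### B.5 Signs of the terms

**The corner term.** On $\{\partial_{jk}\Psi_i>0\}$, the unit vectors $\gamma_{ij}(g_{ij})$ and $\gamma_{ik}(g_{ik})$ are within $h$ of $p_i$. In the notation of Lemma 2, the bracket in $\mathcal C$ is thus

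$$t^2(\rho-c)+O(h|t|+h^2).$$

On $\Omega$ it is at least $-Ch$, and $\int_\Omega\partial_{jk}\Psi_i\le C$. Off $\Omega$ it is at least $c_0t^2-Ch^2$ for a constant $c_0>0$. With (4), we obtain

$$\mathcal C\ge-Ch,\qquad\int t^2\,\partial_{jk}\Psi_i\le C(1+\mathcal C)\quad(j\ne k). \tag{9}$$

**The needle term.** Group the terms $(i,j)$ and $(j,i)$ of $\mathcal D$ and disintegrate. With $q=q_{ij}-q_{ji}$, a needle $I=(s_-,s_+)$ of density $J=\varphi^{n-1}$ contributes

$$\mathcal D_I=\int_I\big(t^2q'+(n+1)tt'q\big)J\,ds=\big[t^2qJ\big]_{s_-}^{s_+}+(n-1)\int_IqQJ\,ds, \tag{10}$$

where $Q=tt'-t^2\varphi'/\varphi$. Since $t''=-t$ and $\varphi''\le-\varphi$,

$$Q'\ge(t'-t\varphi'/\varphi)^2. \tag{11}$$

The function $q$ has the sign of $s$, and $\int_IqJ\,ds=0$. So both boundary terms and the last integral in (10) are nonnegative. Hence $\mathcal D\ge0$.

The quantities $X$ and $Y$ are bounded. Lemma 3, (9) and $\eta=\sqrt h$ now yield

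$$\mathcal D\to0,\qquad\int t^2\,\partial_{jk}\Psi_i\le C\quad(j\ne k),\qquad\limsup\,(Y-X)\le0. \tag{12}$$

**Lemma 4.** $\int|r_it(x)-r_jt(y)|\,d\pi_{ij}\to0$.

*Proof.* **Reduction to one needle.** Put $w=\delta_{ij}/2$ and

$$e_I=\mathcal D_I+h\sum_{k\ne i,j}\int_It^2(\partial_{jk}\Psi_i+\partial_{ik}\Psi_j)J\,ds .$$

By (12), $\int e_I\,d\nu\to0$. By Markov's inequality and (4), we may discard needles of total $\pi_{ij}$-mass $o(1)$ and assume that $e_I=o(1)\hat J_I$ uniformly.

By (4) again, it suffices to prove the following claim. For any sequence of needles normalized by $\hat J_I=1$, with $e_I\to0$ and $m_I$ bounded below,

$$r_it(w)-r_jt(-w)\to0 .$$

Here $t(s)$ is defined along the whole great circle.

Pass to a subsequence along which $m_I\to m>0$, $t\to t_\infty$, and $\varphi\to\varphi_\infty$ locally uniformly on $(-w,w)$. By concavity, $\varphi_\infty$ is positive there and $Q(0)$ is bounded. Since $m>0$, the function $\varphi$ is bounded below at some point of each band $[w-h,w]$ and $[-w,-w+h]$. By concavity, the one-sided limits $\varphi_\infty(\pm w)$ are therefore positive too.

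Equations (10) and (11) give $(t/\varphi)'\to0$ in $L^2_{\rm loc}(-w,w)$. Thus $t_\infty$ is a multiple of $\varphi_\infty$. If the multiple is zero, the claim holds. Otherwise $|t|$ is bounded below near $\pm w$, and it is enough to show that

$$m=\lambda_i\,\varphi_\infty(w)^{n-1}. \tag{13}$$

Indeed, the same argument gives $m=\lambda_j\varphi_\infty(-w)^{n-1}$, and hence $r_i\varphi_\infty(w)=r_j\varphi_\infty(-w)$.

**Proof of (13).** Extend $J$ by zero outside $I$. Put $\Pi=\prod_{k\ne i,j}\psi_{ik}(g_{ik})$, so that $q_{ij}=\Lambda_i\psi_{ij}'(s)\Pi$ on $I$. From (10) and the monotonicity of $Q$,

$$\int_Iq_{ij}\,|Q-Q(0)|\,J\,ds\to0,\qquad (q_{ij}J)(s_+-)\to0. \tag{14}$$

On the band $[w-h,w]$ we have $|J'|\le CJ(1+|Q|)$. Hence $\int\psi'_{ij}\Pi\,|dJ|\le C$, including a possible jump at $s_+$. Moreover, on $I$,

$$\psi_{ij}'|\Pi'|\le\sum_{k\ne i,j}\partial_{jk}\Psi_i,\qquad\psi_{ij}'\Pi(1-\Pi)\le Ch\sum_{k\ne i,j}\partial_{jk}\Psi_i .$$

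Rescale the band to $[0,1]$ and put $F=\Pi J$. Since $e_I\to0$, these bounds give

$$\int_0^1\psi'\,|dF|\to0,\qquad\int_0^1\psi'F(1-\Pi)\,dv\to0 .$$

By the first limit, a subsequence of $F$ converges locally uniformly on $(0,1)$ to a constant $F_0$. Dominated convergence gives $m=\lambda_iF_0$, so $F_0>0$. By the second limit, $\Pi\to1$ in measure, and hence $J\to F_0$ in measure.

It remains to identify $F_0$. Let $s_*=\sup\{s\in I:Q(s)\le Q(0)+1\}$. By (14), the part of the band to the left of $s_*$ carries all but $o(1)$ of $m_I$. Its rescaled length is therefore bounded below. On a fixed neighborhood of $w$, to the left of $s_*$, the function $Q$ is bounded and $|t|$ is bounded below. So $\log J$ is uniformly Lipschitz there. It follows that $J\to\varphi_\infty(w)^{n-1}$ uniformly on that part of the band. Thus $F_0=\varphi_\infty(w)^{n-1}$, which proves (13). ∎

### B.6 Identification of the limit

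Write $t_x=t(x)$ and $t_y=t(y)$. By (5), the following hold $\pi_{ij}$-almost everywhere, up to errors $O(h)$:

$$V_{ij}(x)=\frac{t_yp_i-t_xp_j}{\sin\delta_{ij}},\qquad\langle\nabla g_{ij},t\nabla\ell_i-\ell_i\nabla t\rangle(x)=\frac{r_i^n\langle T\bar u_i,\ t_yx-t_xy\rangle}{\sin\delta_{ij}} .$$

Also $r_i^n\,\partial_j\Psi_i=(r_i+o(1))\,q_{ij}$. Insert these formulas in the definition of $Y$ and in (8). By Lemma 4, we may identify $r_it_x$ with $r_jt_y$ at a cost $o(1)$. Grouping $(i,j)$ with $(j,i)$ gives

$$\begin{aligned}
Y&=\sum_{i<j}\int\frac{|t_xt_y|}{\sin\delta_{ij}}\,|u_i-u_j|^2\,d\pi_{ij}+o(1),\\
X&=\sum_{i<j}\int\frac{|t_xt_y|}{\sin\delta_{ij}}\,\langle T(u_i-u_j),\ r_ix-r_jy\rangle\,d\pi_{ij}+o(1).
\end{aligned}$$

By (5), $|r_ix-r_jy|=|u_i-u_j|+O(h)$. The last assertion of (12) therefore implies

$$\int|t_xt_y|\,\big|r_ix-r_jy-T(u_i-u_j)\big|^2\,d\pi_{ij}\to0 .$$

Take a subsequence along which $g$, $T$, $N$ and the measures $\pi_{ij}$ converge. Put $A_i^\infty=A_i(g^\infty)$. These sets are closed, symmetric in $N^\perp$, and at mutual distances at least $\delta_{ij}$. By Lemma 1, their masses are $a_i^*>0$.

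The vectors $u_i$ all have the same nonzero component orthogonal to $U$. After an orthogonal transformation of the limit configuration, we may assume that $T$ is the identity on $U$ and that $N$ is the direction of this component. In particular, $t(p_i)>0$.

The limit of $\pi_{ij}$ is carried by pairs with $r_it_x=r_jt_y$. Where $t_x\ne0$, it is thus carried by pairs with $r_ix-r_jy=u_i-u_j$. Since $|y|=1$, such pairs satisfy

$$H_{ij}(x):=\langle x-p_i,\ u_i-u_j\rangle=0 .$$

Now $|\nabla\Psi_i|\le C\sum_jq_{ij}$. Hence, on the hemisphere $\{t>0\}$, the distributional gradient of $\mathbf 1_{A_i^\infty}$ is supported in $\bigcup_{j\ne i}\{H_{ij}=0\}$.

Project this hemisphere onto the open unit ball of $N^\perp$. The $H_{ij}$, $j\ne i$, become affine functions with independent gradients, all vanishing at the projection of $p_i$. Each pattern of strict signs therefore defines a connected open region with $p_i$ in its closure. On each region, $\mathbf 1_{A_i^\infty}$ is almost everywhere constant. Since $A_i^\infty$ is closed, symmetric and of positive measure, it contains at least one whole region. Thus $p_i\in A_i^\infty$ for every $i$.

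Consider a region on which some $H_{ij}$ is negative. It contains a short arc leaving $p_i$ in a tangent direction $v$ with $dH_{ij}(v)=-r_j\langle v,p_j\rangle<0$. Points of this arc near $p_i$ are at distance less than $\delta_{ij}$ from $p_j\in A_j^\infty$. So this region is not contained in $A_i^\infty$.

Only the region where all the $H_{ij}$ are positive remains. By symmetry, $A_i^\infty=B_i(r)$ up to a null set. Hence $a_i^*=\sigma(B_i(r))$, which proves Proposition 1 and Theorem 2. ∎
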